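# A SHORT PROOF OF THE LI–ZHANG THEOREM ON LINEAR REGRESSION WITH INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

> Li and Zhang (1998) estimated the coefficients of a linear model from current status data by a root of a kernel estimating equation. We give a short proof of their theorem that this estimator is locally unique and asymptotically normal, and is efficient when an explicit excess variance vanishes. The assumptions are theirs: bounded covariates, a bounded Hölder conditional density of the censoring time, a bounded error density, finite nonsingular information, suitable polynomial tuning rates, convergence of the excess variance and a root-$n$ consistent initial estimate. Their mean square continuity condition on the error density is shown to be redundant. Conditioning and an elementary moment inequality replace the theory of $U$-statistics.

*Key words and phrases.* Current status data, efficient estimation, conditional central limit theorem, moment inequality.

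## 1. Introduction.

Let the responses and the observations be

$$
Y_i=\beta^\top Z_i+\varepsilon_i,\qquad X_i=(\delta_i,T_i,Z_i),\qquad \delta_i=I\{Y_i\le T_i\},\qquad 1\le i\le n. \tag{1.1}
$$

The triples $(\varepsilon_i,T_i,Z_i)$ are i.i.d., and $\varepsilon_i$ is independent of $(T_i,Z_i)$ with unknown distribution function $F$. The parameter of interest is $\beta\in\mathbb R^d$.

The information bound for this problem is due to Cosslett (1987). Klein and Spady (1993) attained it under strong smoothness and boundedness conditions. Li and Zhang (1998, Theorem 2.3) attained it with a censoring density that is only Hölder continuous, and without keeping $F$ away from 0 and 1. Groeneboom and Hendrickx (2018) studied other estimators, which come arbitrarily close to the bound under more smoothness and a fixed truncation.

The only proof of the Li–Zhang theorem known to us is the original one. It expands a random denominator to at least six Taylor terms, which produces $U$-statistics whose order reaches 29 or more. These are treated with Hoeffding's decomposition and the exponential inequality of Arcones and Giné (1993). The limit law then comes from a blocking argument.

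This paper proves the theorem, for the same estimator and the same tuning rates, from two observations.

1. At the true parameter the estimating function is linear in the $Z_i$, and the $Z_i$ are conditionally independent given the pairs $(\delta_j,T_j-\beta^\top Z_j)$. Lindeberg's theorem therefore gives the limit law, excess variance included.
2. The denominator depends so weakly on each $\delta_j$ that it behaves like a constant in a Khintchine-type inequality. It need not be expanded.

Both devices have precedents. Conditioning of this kind is used in conditional independence testing by Shah and Peters (2020) and Petersen and Hansen (2020). For constant coefficients our inequality is classical [cf. Bonami (1970)]. Its proof follows the lone-index method of fluctuation averaging [Erdős, Knowles, Yau and Yin (2013), Appendix B], and Chen, Syrgkanis and Austern (2022) use a related second moment bound for stable estimators. The centering and splitting in (3.7) are taken from Li and Zhang, but none of their lemmas is used.

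## 2. Estimation of $\beta$.

This section defines the estimator and states the theorem. The proof occupies Sections 3 and 4.

### 2.1. *The estimator and its limit law.*

Put $T_{i,b}=T_i-b^\top Z_i$ and $U_i=T_{i,\beta}$, and omit the index for a generic observation. Suppose that $T$ has a conditional density $g(t|z)$ given $Z=z$, that $F$ has a density $f$, and that for some $M_0<\infty$ and $0<\alpha\le1$,

$$
\|Z\|\le M_0,\qquad f\le M_0,\qquad g(t|z)\le M_0,\qquad |g(t|z)-g(t'|z)|\le M_0|t-t'|^\alpha. \tag{2.1}
$$

Let $g(t)=Eg(t+\beta^\top Z|Z)$ be the density of $U$. Set $\bar Z(t)=E[Z|U=t]$, $v(t)=\operatorname{Cov}(Z|U=t)$ and $V=F(1-F)$. We take $f=0$ on $\{V=0\}$ and $0/0=0$. The efficient score, up to sign, and the information are

$$
\rho_*(X)=\{\delta-F(U)\}\{Z-\bar Z(U)\}\frac{f(U)}{V(U)},\qquad I_*=E\,\frac{vf^2}{V}(U). \tag{2.2}
$$

Let $K$ and $K^{[0]}$ be continuously differentiable, compactly supported probability densities, and let $K^{[r]}(x)=(-x)^rK^{[0]}(x)$. For positive $a=a_n$, $h=h_n$ and $c=c_n$ put

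$$
K_{ij}=\frac1aK\Big(\frac{T_{i,b}-T_{j,b}}a\Big),\qquad K^{[r]}_{ij}=\frac1hK^{[r]}\Big(\frac{T_{i,b}-T_{j,b}}h\Big).
$$

Write $(n)_r=n(n-1)\cdots(n-r+1)$. With $\mathbf i=(i,j,k,l,m)$ running over tuples of distinct indices, the estimating function is

$$
\hat\xi_n(b)=\frac1{(n)_5}\sum_{\mathbf i}\frac{(\delta_i-\delta_j)\delta_l}{h}\,(Z_i-Z_k)\,\frac{\kappa_{\mathbf i}}{c+\hat D_{\mathbf i}},\qquad
\kappa_{\mathbf i}=K_{ij}K_{ik}\big(K^{[1]}_{il}K^{[0]}_{im}-K^{[0]}_{il}K^{[1]}_{im}\big), \tag{2.3}
$$

where

$$
\hat D_{\mathbf i}=\frac1{(n-5)_4}\sum\delta_{j'}(1-\delta_{k'})K_{ij'}K_{ik'}\big(K^{[2]}_{il'}K^{[0]}_{im'}-K^{[1]}_{il'}K^{[1]}_{im'}\big). \tag{2.4}
$$

The last sum is over distinct $j',k',l',m'$ that do not occur in $\mathbf i$. Given an initial estimate $\tilde\beta_n=\beta+O_P(n^{-1/2})$, let $\hat\beta_n$ be a zero of $\hat\xi_n$ nearest to $\tilde\beta_n$.

The tuning constants satisfy $n^{\gamma_0}a\to\tau_0$, $n^{\gamma_1}h\to\tau_1$ and $n^{\gamma_2}c\to\tau_2$, with

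$$
0<\tau_0,\tau_1,\tau_2<\infty,\qquad 0<\gamma_2/\alpha<\gamma_1\le\gamma_0\le\tfrac13,\qquad \gamma_2<(1+\alpha)\gamma_0-\tfrac12. \tag{2.5}
$$

Let $\mu_1$ and $\mu_2$ be the mean and variance of $K^{[0]}$, and let $\tilde\mu_2=\int(x-\mu_1)^2K^{[0]}(x)^2\,dx$. Define

$$
D=\mu_2g^4V,\qquad \sigma_n^2=\frac{\tilde\mu_2}{nh^3}\,E\,\frac{vV^2g^7}{(c+D)^2}(U). \tag{2.6}
$$

Finally, let $B_n$ be the cube $\{b:\|b-\beta\|_\infty\le n^{-1/2}\log n\}$.

**THEOREM 2.1.** *Assume (2.1) and (2.5). Suppose that $I_*$ is finite and positive definite and that $\sigma_n^2$ converges to a finite matrix $\sigma^2$.*

(i) *With probability tending to one, $\hat\xi_n$ has exactly one zero in $B_n$, and this zero is $\hat\beta_n$. Moreover,*

$$
\sqrt n(\hat\beta_n-\beta)\to_{\mathcal D}N\big(0,\,I_*^{-1}(I_*+\sigma^2)I_*^{-1}\big).
$$

(ii) *When $\sigma^2=0$ the estimator is asymptotically efficient:*

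$$
\sqrt n(\hat\beta_n-\beta)=-I_*^{-1}n^{-1/2}\sum_{i=1}^n\rho_*(X_i)+o_P(1)\to_{\mathcal D}N(0,I_*^{-1}).
$$

### 2.2. *Remarks.*

Theorem 2.1 contains Theorem 2.3 of Li and Zhang. Their $a_n'$ is our $h$, and the matrix in their (2.20) is our $\sigma_n^2$. Their uniqueness statement concerns the balls $\|b-\beta\|\le M/\sqrt n$, which eventually lie in $B_n$. Boundedness of $f$ is assumed in their Section 2.2 and used in their proof. Their additional condition (2.19) follows from the other assumptions, by (3.15) below. Their Theorems 2.1 and 2.2 concern different estimators and are not treated here.

The proof is complete at the end of Section 3 when the derivatives of the kernels are Hölder continuous of some order. This covers the kernels to which the original argument applies as written, since it uses the Lipschitz hypothesis of their Lemma 3.1 for functions containing the derivative of $K^{[0]}$. Their theorem is stated for every continuously differentiable $K^{[0]}$, and Section 4 serves only to reach that generality.

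## 3. Proof of Theorem 2.1.

We find the limit of $\sqrt n\,\hat\xi_n(\beta)$ and the slope of $\hat\xi_n$ on $B_n$.

Throughout, $n$ is large, $C$ is a generic constant, and $\partial$ denotes differentiation in $b$, with gradients written as rows. The values of $F,f,g,V,v,\bar Z,D$ at $U_i$ are written $F_i,f_i$ and so on. Put

$$
e_i=\delta_i-F_i,\qquad W_i=Z_i-\bar Z_i.
$$

Let $E^*$ be expectation given the *design* $(T_j,Z_j)_{j\le n}$. Under $E^*$ the $e_i$ are independent and centered.

An assertion holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$, uniformly in the indices and the point $b\in B_n$ on which it depends. Polynomially many such assertions hold simultaneously w.o.p. Constants in $O(\cdot)$ are nonrandom and uniform in the same sense.

We write $o_*(1)$ for a quantity that is w.o.p. $O(n^{-\gamma})$ for some fixed $\gamma>0$, and $x\approx y$ when $x-y=c\cdot o_*(1)$. Relations $\approx$ may be multiplied when their sides are $O(\log n)$.

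By (2.5), $\alpha>1/2$, $n^{-1/3}=O(a)$, $a=O(h)$, and

$$
\frac{h^\alpha}{c}+\frac{\sqrt n\,a^{1+\alpha}}{c}+\frac{a^{\alpha}}{c^2}+\frac1{\sqrt n\,ac}=o_*(1). \tag{3.1}
$$

The last two terms are controlled by the second, because $1/(\sqrt n\,a)\le Ca^{\alpha/2}$ and $a^{\alpha/2}\le a^{\alpha-1/2}\le C\sqrt n\,a^{1+\alpha}$.

### 3.1. *Asymptotic normality from the value and the slope.*

**THEOREM 3.1.** *Assume the conditions of Theorem 2.1.*

(i) *W.o.p. all denominators $c+\hat D_{\mathbf i}$ are at least $c/2$ throughout $B_n$. There are random variables $\Delta_n=o_P(1)$, not depending on $b$, such that for each $b\in B_n$, w.o.p. $\|\partial\hat\xi_n(b)-I_*\|\le\Delta_n$.*

(ii) *$\sqrt n\,\hat\xi_n(\beta)\to_{\mathcal D}N(0,I_*+\sigma^2)$. If $\sigma^2=0$, then $\sqrt n\,\hat\xi_n(\beta)=n^{-1/2}\sum_i\rho_*(X_i)+o_P(1)$.*

PROOF OF THEOREM 2.1. It suffices to show that for each $\epsilon>0$, with probability tending to one, there is $b_*\in B_n$ such that

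$$
\|\hat\xi_n(b)-I_*(b-b_*)\|\le\epsilon\|b-b_*\|\qquad\text{for all } b\in B_n. \tag{3.2}
$$

Indeed, for small $\epsilon$ this makes $b_*$ the only zero in $B_n$. Taking $b=\beta$ and using Theorem 3.1(ii) gives

$$
\sqrt n(b_*-\beta)=-I_*^{-1}\sqrt n\,\hat\xi_n(\beta)+o_P(1).
$$

Both $b_*$ and $\tilde\beta_n$ are within $O_P(n^{-1/2})$ of $\beta$, whereas every other zero lies outside $B_n$. Hence $P\{\hat\beta_n=b_*\}\to1$, and all the assertions follow.

Suppose that the derivatives of the kernels are Hölder continuous. Then w.o.p. so is $\partial\hat\xi_n$ on $B_n$, with constant at most $n^C$. Theorem 3.1(i), applied on a grid of polynomial size, gives $\sup_{B_n}\|\partial\hat\xi_n-I_*\|=o_P(1)$. Since $\hat\xi_n(\beta)=O_P(n^{-1/2})$, the map $b\mapsto b-I_*^{-1}\hat\xi_n(b)$ is a contraction of $B_n$ into itself with probability tending to one. Its fixed point satisfies (3.2). For the remaining kernels, (3.2) is proved in Section 4. $\square$

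### 3.2. *A moment inequality.*

For a smooth function $H$ on $[0,1]^n$ and $A\subset\{1,\dots,n\}$, let $\nabla_AH$ be the derivative taken once in each coordinate of $A$. Call a family of such functions *slow* if

$$
\sup|\nabla_AH|\le C_{|A|}\,n^{-|A|/2}\qquad\text{for all }A,\text{ including }A=\emptyset,
$$

with constants that depend neither on $n$ nor on the member of the family. A product of boundedly many slow functions is slow. So is a linear combination whose coefficients have bounded absolute sum.

**LEMMA 3.1.** *Let $\delta_1,\dots,\delta_n$ be independent Bernoulli variables and $e_j=\delta_j-E\delta_j$. Let $\mathbf j$ run over $r$-tuples of distinct indices, let $w_{\mathbf j}$ be real numbers, and let $H_{\mathbf j}$ be slow. For every even $p$,*

$$
E\Big(\sum_{\mathbf j}w_{\mathbf j}H_{\mathbf j}(\delta_1,\dots,\delta_n)\,e_{j_1}\cdots e_{j_r}\Big)^p\le C\Big(\sum_{\mathbf j}w_{\mathbf j}^2\Big)^{p/2},
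$$

*where $C$ depends only on $p$, $r$ and the constants of slowness.*

PROOF. Expand the power. In a given term let $A$ be the set of indices that occur exactly once among the $rp$ factors $e_j$, and let $H$ be the product of the $p$ slow functions. For $j\in A$, integrating $e_jH$ over the law of $\delta_j$ gives $\operatorname{Var}(\delta_j)\int_0^1\nabla_{\{j\}}H\,d\delta_j$. Doing this for all $j\in A$ bounds the expectation of the term by

$$
Cn^{-|A|/2}\,|w_{\mathbf j^1}|\cdots|w_{\mathbf j^p}|.
$$

There are boundedly many patterns of coincidences among the $rp$ indices. Fix one, and sum the bound over the values of its distinct indices. For each index in $A$, regard $n^{-1/2}$ as one more factor, a function of that index with $\ell^2$ norm one. Every summation index now occurs in at least two factors.

For two or more nonnegative sequences, the Cauchy–Schwarz inequality gives $\sum_j\prod_tx_t(j)\le\prod_t\|x_t\|_2$. Applying this to one index at a time bounds the sum by the product of the $\ell^2$ norms of all the factors, which is $(\sum w_{\mathbf j}^2)^{p/2}$. $\square$

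### 3.3. *Proof of Theorem 3.1.*

Fix $R$ so that both kernels vanish outside $[1-R,R-1]$. Define the bounded function

$$
\eta(t)=\sum_{s\in\{a,h\}}\int_{-R}^R|f(t+sx)-f(t)|\,dx,\qquad \eta_i=\eta(U_i).
$$

**LEMMA 3.2.** *Let $s\in\{a,h\}$, let $L$ be a bounded Borel function vanishing outside $[1-R,R-1]$, and put $L_{ij}=s^{-1}L((T_{i,b}-T_{j,b})/s)$. Let $\phi_j=\phi(\delta_j,U_j,Z_j)$, where $\phi$ is bounded and uniformly Lipschitz in its second argument, and put $\bar\phi_i=E[\phi_i|U_i]$. For $b\in B_n$, w.o.p.*

$$
\frac1n\sum_j\phi_jL_{ij}=g_i\bar\phi_i\int L+O(s^\alpha\log n), \tag{3.3}
$$

$$
\frac1n\sum_j\phi_j\frac{F_i-F_j}{s}L_{ij}\approx g_i\bar\phi_i\Big\{f_i\int xL(x)\,dx+O(\eta_i)\Big\}. \tag{3.4}
$$

*The term $O(\eta_i)$ does not depend on $\phi$. Hence $(\phi_j,\bar\phi_i)$ may be replaced by $(\phi_j-\phi_i,\bar\phi_i-\phi_i)$.*

**LEMMA 3.3.** $E\{g_1^4\eta_1^2\operatorname{tr}v_1/(c+D_1)\}\to0$.

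These lemmas are proved in Section 3.4. The proof of the theorem takes five steps.

**STEP 1. *Ties and denominators.*** By Bernstein's inequality, w.o.p. every interval of length $s\in\{a,h\}$ contains at most $Cns$ of the $U_j$. We work on this event $\mathcal E$, which depends only on the $U_j$.

Call a tuple $(i,j,k,l,m)$ *local* if $U_j,U_k$ are within $Ra$ of $U_i$ and $U_l,U_m$ are within $Rh$ of $U_i$. For $b\in B_n$, the fourfold kernel products in (2.3) and (2.4) vanish, with their derivatives, on all other tuples. They are $O(a^{-2}h^{-2})$, and applying $\partial$ multiplies this bound by $O(1/a)$. For each $i$ there are $O(n^4a^2h^2)$ local tuples. This count is multiplied by $O(1/(na))$ whenever one of $j,k,l,m$ is prescribed or tied to another entry.

Put $S_r=n^{-1}\sum_jK^{[r]}_{ij}$. Lifting all restrictions on the indices in (2.4), and normalizing by $n^4$, gives

$$
D_i^\circ=\Big(\frac1n\sum_j\delta_jK_{ij}\Big)\Big(\frac1n\sum_j(1-\delta_j)K_{ij}\Big)(S_2S_0-S_1^2).
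$$

This is nonnegative by the Cauchy–Schwarz inequality. By the count above, $\hat D_{\mathbf i}-D_i^\circ$ and $a\,\partial(\hat D_{\mathbf i}-D_i^\circ)$ are $O(1/(na))$. Thus $c+\hat D_{\mathbf i}\ge c/2$ for all $b\in B_n$, even when the $\delta_j$ range over $[0,1]$.

The derivative of each kernel has integral zero, so (3.3) gives w.o.p.

$$
c+D_i^\circ=\{1+o_*(1)\}(c+D_i),\qquad a\,\partial\hat D_{\mathbf i}=O(a^\alpha\log n). \tag{3.5}
$$

The same count removes the ties from numerators. If $t_{\mathbf i}=O(a^{-3}h^{-2})$ vanishes off local tuples, then for each $i$

$$
\frac n{(n)_5}\sum_{\substack{j,k,l,m\\ \mathbf i\text{ distinct}}}\frac{t_{\mathbf i}}{c+\hat D_{\mathbf i}}
=\frac1{c+D_i^\circ}\cdot\frac1{n^4}\sum_{j,k,l,m=1}^nt_{\mathbf i}+O\Big(\frac1{na^2c^2}\Big). \tag{3.6}
$$

The remainder is $o_*(1)$ by (3.1).

Now fix the design, and let $\Pi$ be $\hat D_{\mathbf i}/c$ or a coordinate of $a\,\partial\hat D_{\mathbf i}/c$. This is a quadratic polynomial in the $\delta_j$. For $A\ne\emptyset$ the count and (3.1) give

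$$
|\nabla_A\Pi|\le Cc^{-1}(na)^{-|A|}\le Cn^{-|A|/2}.
$$

By the chain rule, $\varphi(\Pi)$ is slow whenever $\varphi$ and each of its derivatives are bounded on the range of $\Pi$. In particular, $c/(c+\hat D_{\mathbf i})$ is slow.

**STEP 2. *The noise terms.*** Exchanging $l$ and $m$ changes the sign of $\kappa_{\mathbf i}$ and leaves $\hat D_{\mathbf i}$ unchanged. We may therefore replace $\delta_l$ in (2.3) by $\delta_l-F_i$. Write $(\delta_i-\delta_j)(\delta_l-F_i)/h=\pi_{\mathbf i}+\nu_{\mathbf i}$, where

$$
\pi_{\mathbf i}=(F_i-F_j)\frac{F_l-F_i}{h},\qquad
\nu_{\mathbf i}=\frac{(e_i-e_j)e_l}{h}+(e_i-e_j)\frac{F_l-F_i}{h}+e_l\frac{F_i-F_j}{h}. \tag{3.7}
$$

On local tuples $\pi_{\mathbf i}=O(a)$, and the linear terms of $\nu_{\mathbf i}$ have bounded coefficients.

Let $q_{ik}$ be functions of the design, let $H_{\mathbf i}$ be slow, and put

$$
\bar q_i=\frac1{na}\sum_k|q_{ik}|\,I\{|U_k-U_i|\le Ra\}.
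$$

We claim that for even $p$, with the sum over local tuples of distinct indices,

$$
\Big\{E^*\Big(\frac1{n^5a^2h^2}\sum_{\mathbf i}\nu_{\mathbf i}\,q_{ik}H_{\mathbf i}\Big)^p\Big\}^{1/p}\le\frac{C_p}{n}\Big(\sum_i\bar q_i^{\,2}\Big)^{1/2}. \tag{3.8}
$$

To see this, sum over $k$ first. The quantity in parentheses becomes $(nN)^{-1}\sum\nu_{\mathbf i}\bar q_iH'_{ijlm}$, where $N=n^3ah^2$, the $H'_{ijlm}$ are slow, and the sum is over local quadruples. The sum of $\bar q_i^{\,2}$ over these quadruples is $O(N)\sum_i\bar q_i^{\,2}$.

Treat the five monomials of $\nu_{\mathbf i}$ separately, and collect the terms that have the same factors $e$. For a linear monomial, $O(N)$ quadruples share each index. For a quadratic monomial, $O(N/(nh))$ quadruples share each pair of indices, and the coefficient is $\pm1/h$. By the Cauchy–Schwarz inequality we obtain sums of the form in Lemma 3.1 with

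$$
\sum w_{\mathbf j}^2\le\frac{C}{(nN)^2}\Big(N+\frac N{nh^3}\Big)N\sum_i\bar q_i^{\,2}\le\frac C{n^2}\sum_i\bar q_i^{\,2}.
$$

This proves (3.8).

**STEP 3. *Proof of* (i).** With $H=c/(c+\hat D_{\mathbf i})$,

$$
\partial\frac{\kappa_{\mathbf i}}{c+\hat D_{\mathbf i}}=\frac1{ac}\Big\{(a\,\partial\kappa_{\mathbf i})H-\kappa_{\mathbf i}H^2\,\frac{a\,\partial\hat D_{\mathbf i}}{c}\Big\}.
$$

Apply to each coordinate of $a\,\partial\hat D_{\mathbf i}/c$ a fixed smooth, compactly supported function that equals the identity on $[-1,1]$. By (3.5), w.o.p. this changes nothing. It turns each coordinate of the braces into $a^{-2}h^{-2}$ times a slow function.

Take $q_{ik}$ in (3.8) to be a coordinate of $Z_i-Z_k$. The modified $\nu$-part of $\partial\hat\xi_n(b)$ then has conditional $L^p$ norm $O(1/(\sqrt n\,ac))$ for every $p$. By (3.1) and Markov's inequality, the $\nu$-part is $o_*(1)$.

In the $\pi$-part, the terms containing $\partial\hat D_{\mathbf i}$ total $O(a^\alpha\log n/c^2)=o_*(1)$ by (3.5). To the others apply (3.6) with $t_{\mathbf i}=\pi_{\mathbf i}(Z_i-Z_k)\,\partial\kappa_{\mathbf i}$. The unrestricted average of $t_{\mathbf i}$ is $\partial(G_1G_2G_3)$, where

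$$
G_1=\frac1n\sum_j(F_i-F_j)K_{ij},\qquad G_2=\frac1n\sum_k(Z_i-Z_k)K_{ik},
$$

$$
G_3=P_1S_0-P_0S_1,\qquad P_r=\frac1n\sum_l\frac{F_l-F_i}{h}K^{[r]}_{il}.
$$

Put $\lambda_r=\int K^{[r]}$, so that $\lambda_0=1$, $\lambda_1=-\mu_1$ and $\lambda_2-\lambda_1^2=\mu_2$. For each kernel $L$ we have $s\,\partial L_{ij}=(Z_j-Z_i)^\top L'_{ij}$, $\int L'=0$ and $\int xL'(x)\,dx=-\int L$. Lemma 3.2 therefore gives

$$
\begin{aligned}
G_1/a&\approx g_i\,O(f_i+\eta_i), & \partial G_1&\approx g_iW_i^\top\{f_i+O(\eta_i)\},\\
G_2&\approx g_iW_i, & a\,\partial G_2&\approx0,\\
S_r&\approx g_i\lambda_r, & h\,\partial S_r&\approx0,\\
P_r&\approx g_i\{\lambda_{r+1}f_i+O(\eta_i)\},\qquad & h\,\partial P_r&\approx-g_iW_i^\top\{\lambda_rf_i+O(\eta_i)\}.
\end{aligned}
$$

Hence $G_3\approx g_i^2\{\mu_2f_i+O(\eta_i)\}$. In its derivative the terms in $f_i$ cancel, leaving $h\,\partial G_3\approx g_i^2W_i^\top O(\eta_i)$. Using the product rule, $a=O(h)$ and (3.5), we obtain w.o.p.

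$$
\partial\hat\xi_n(b)=\frac1n\sum_i\frac{g_i^4W_iW_i^\top}{c+D_i}\Big[\{\mu_2+o_*(1)\}f_i^2+O(f_i\eta_i+\eta_i^2)\Big]+o_*(1). \tag{3.9}
$$

The function $\mu_2g^4f^2/(c+D)$ is at most $f^2/V$ and converges to it where $g>0$. By dominated convergence and the law of large numbers, the leading term of (3.9) tends to $I_*$ in probability. The remaining terms are bounded by random variables that do not involve $b$. These are $o_P(1)$ by Lemma 3.3 and the Cauchy–Schwarz inequality. This proves (i).

**STEP 4. *Reduction to a conditionally independent sum.*** From now on $b=\beta$. Let $\mathcal G$ be the $\sigma$-field generated by $(\delta_j,U_j)_{j\le n}$. Since $\delta_j=I\{\varepsilon_j\le U_j\}$, the $W_i$ are conditionally independent given $\mathcal G$, with means zero and covariances $v_i$.

Summing over $j,l,m$ in the centered form of (2.3) gives

$$
\hat\xi_n(\beta)=\sum_{i,k}\Omega_{ik}\{W_i-W_k+(\bar Z_i-\bar Z_k)\},
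$$

with $\mathcal G$-measurable scalars $\Omega_{ik}$. By $\pi_{\mathbf i}=O(a)$ and (3.8),

$$
\Big\{E^*\Big(\sum_{i,k}\Omega_{ik}q_{ik}\Big)^2\Big\}^{1/2}\le\frac C{nc}\Big\{a\sum_i\bar q_i+\Big(\sum_i\bar q_i^{\,2}\Big)^{1/2}\Big\}. \tag{3.10}
$$

We use this twice. First let $q_{ik}$ be a coordinate of $\bar Z_i-\bar Z_k$. Both $g$ and $g\bar Z$ are $\alpha$-Hölder, so $g(t)\|\bar Z(t)-\bar Z(u)\|\le C|t-u|^\alpha$. Thus $E\bar q_i\le Ca^\alpha$, while $\bar q_i\le C$ on $\mathcal E$. The terms in $\bar Z_i-\bar Z_k$ therefore total

$$
O_P\big(a^{1+\alpha}/c+n^{-1/2}a^{\alpha/2}/c\big)=o_P(n^{-1/2}).
$$

Next let $q_{ik}=I\{k=k_0\}$. Then $\sum\bar q_i\le C$ and $\sum\bar q_i^{\,2}\le C/(na)\le Ca^2$, so $E^*(\sum_i\Omega_{ik_0})^2\le Ca^2/(nc)^2$. Conditioning on $\mathcal G$ shows that $\sum_kW_k\sum_i\Omega_{ik}$ has second moment $O(a^2/(nc^2))=o(1/n)$ on $\mathcal E$. Consequently

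$$
\sqrt n\,\hat\xi_n(\beta)=n^{-1/2}\sum_i\omega_iW_i+o_P(1),\qquad \omega_i=n\sum_k\Omega_{ik}. \tag{3.11}
$$

By (3.6), $\omega_i$ equals, up to $o_*(1)$,

$$
\frac1{c+D_i^\circ}\Big(\frac1n\sum_j(\delta_i-\delta_j)K_{ij}\Big)\Big(\frac1n\sum_kK_{ik}\Big)\Big(G_3+\frac1{nh}\sum_le_l\big(K^{[1]}_{il}S_0-K^{[0]}_{il}S_1\big)\Big).
$$

Put $N_i=(nh)^{-1}\sum_{l\ne i}e_l(K^{[1]}_{il}+\mu_1K^{[0]}_{il})$. Given any design in $\mathcal E$, Hoeffding's inequality shows that for $r=0,1$, w.o.p.

$$
|N_i|+\Big|\frac1{nh}\sum_le_lK^{[r]}_{il}\Big|\le\frac{\log n}{\sqrt{nh^3}}=O(\log n). \tag{3.12}
$$

The term $l=i$ omitted from $N_i$ is $O(1/(nh^2))\approx0$. By (3.3) and Step 3, the three factors in parentheses are therefore $\approx g_ie_i$, $\approx g_i$ and $\approx g_i^2\{\mu_2f_i+O(\eta_i)\}+g_iN_i$, respectively. It follows that

$$
\omega_i=\{1+o_*(1)\}\Big\{x_i+y_i+\frac{e_ig_i^4\,O(\eta_i)}{c+D_i}\Big\}+o_*(1),\qquad
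x_i=\frac{e_i\mu_2g_i^4f_i}{c+D_i},\quad y_i=\frac{e_ig_i^3N_i}{c+D_i}. \tag{3.13}
$$

**STEP 5. *Proof of* (ii).** We show that, in probability,

$$
\frac1n\sum_ix_i^2v_i\to I_*,\qquad \frac1n\sum_ix_iy_iv_i\to0,\qquad \frac1n\sum_iy_i^2v_i\to\sigma^2. \tag{3.14}
$$

Dominated convergence gives $E\{(x_1-e_1f_1/V_1)^2\operatorname{tr}v_1\}\to0$. This yields the first limit. It also yields $n^{-1/2}\sum x_iW_i=n^{-1/2}\sum\rho_*(X_i)+o_P(1)$.

For the other two limits, condition on the design. Then $E^*x_iy_i=0$. Applying (3.3) with $L=(K^{[1]}+\mu_1K^{[0]})^2$ and $\phi_j=V_j$ gives w.o.p.

$$
E^*y_i^2=\frac{V_ig_i^6}{(c+D_i)^2}\cdot\frac{\tilde\mu_2V_ig_i+O(h^\alpha\log n)}{nh^3}
=\frac{\tilde\mu_2V_i^2g_i^7}{nh^3(c+D_i)^2}+o_*(1),
$$

because $h^{\alpha-3}/(nc^2)=O(a^\alpha/c^2)$. The leading terms, multiplied by $v_i$, are i.i.d. with mean $\sigma_n^2$ and are $O(c^{-2})$. Since $nc^4\to\infty$, we get $n^{-1}\sum v_iE^*y_i^2\to\sigma^2$ in probability.

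Given the design, $(x_i,y_i)$ and $(x_j,y_j)$ are independent when $|U_i-U_j|>2Rh$. For each $i$ this excludes only $O(nh)$ values of $j$. Every entry of the last two averages in (3.14) thus has conditional variance at most

$$
\frac Cn\sum_iE^*\{hy_i^2(x_i^2+y_i^2)\}\operatorname{tr}v_i.
$$

By (3.12), w.o.p. $hy_i^2\le C\log^2n/(nh^2c^2)$, which tends to zero. On the exceptional event $x_i$ and $y_i$ are still $O(n^C)$. Since $n^{-1}\sum E^*(x_i^2+y_i^2)\operatorname{tr}v_i=O_P(1)$, the conditional variances are $o_P(1)$. This proves (3.14).

By (3.13), (3.14), Lemma 3.3 and the bound $Vg^4/(c+D)\le1/\mu_2$,

$$
\frac1n\sum_i(\omega_i-x_i-y_i)^2\operatorname{tr}v_i=o_P(1).
$$

The left side is the conditional second moment, given $\mathcal G$, of the error made by replacing $\omega_i$ with $x_i+y_i$ in (3.11). Hence

$$
\sqrt n\,\hat\xi_n(\beta)=n^{-1/2}\sum_i(x_i+y_i)W_i+o_P(1).
$$

Given $\mathcal G$, the summands are independent and centered. They are bounded by $Cn^{-1/2}\max_i|x_i+y_i|=O_P(\log n/(c\sqrt n))=o_P(1)$. By (3.14), their total covariance tends to $I_*+\sigma^2$ in probability. Lindeberg's theorem gives the normal limit conditionally, and hence unconditionally.

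If $\sigma^2=0$, the last limit in (3.14) shows that $n^{-1/2}\sum y_iW_i=o_P(1)$. This completes the proof. $\square$

### 3.4. *Proofs of Lemmas 3.2 and 3.3.*

PROOF OF LEMMA 3.2. Given $X_i$, the summands with $j\ne i$ in either formula are i.i.d., with size and variance $O(1/s)$. By Bernstein's inequality their average is w.o.p. within $\log n/\sqrt{ns}=O(s\log n)$ of its mean. The term $j=i$ contributes $O(1/(ns))$.

To compute the mean, put

$$
\Gamma(u,z)=\big[F(u)\phi(1,u,z)+\{1-F(u)\}\phi(0,u,z)\big]\,g(u+\beta^\top z|z).
$$

This function is bounded and $\alpha$-Hölder in $u$, and $E[\Gamma(U_i,Z_j)|X_i]=g_i\bar\phi_i$. Condition on $Z_j$ and substitute $x=(T_{i,b}-T_{j,b})/s$ for $U_j$, so that $U_j=U_i-sx+O(n^{-1/2}\log n)$. The mean in (3.3) is then $g_i\bar\phi_i\int L+O(s^\alpha)$. The mean in (3.4) is

$$
g_i\bar\phi_i\int\frac{F(U_i)-F(U_i-sx)}{s}L(x)\,dx+O\Big(s^\alpha+\frac{\log n}{\sqrt n\,s}\Big).
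$$

The difference quotient is within $\eta_i$ of $xf_i$, and all the errors are $\approx0$ by (3.1). $\square$

PROOF OF LEMMA 3.3. Put $\tau=g\operatorname{tr}v$ and $w=\tau/(c+V)$. Since $g^4/(c+D)\le C/(c+V)$, by Jensen's inequality it suffices to prove that

$$
\int w(t)\{f(t+s_n)-f(t)\}^2\,dt\to0\qquad\text{whenever }s_n=O(h). \tag{3.15}
$$

The function

$$
\tau(t)=\min_{\|z\|\le M_0}E\{\|Z-z\|^2g(t+\beta^\top Z|Z)\}
$$

is $\alpha$-Hölder, and $V$ is Lipschitz. As $h^\alpha=o(c)$, we have $w(t)\le2w(t+s_n)+1$ for large $n$. The integrand in (3.15) is therefore at most $\Phi(t+s_n)+\Phi(t)$, where $\Phi=2\tau f^2/V+f^2$. This function is integrable because $I_*$ is finite and $f$ is a bounded density.

Translation is continuous in $L^1$. So $\Phi(\cdot+s_n)\to\Phi$ in $L^1$, and every subsequence has a further subsequence along which $f(\cdot+s_n)\to f$ almost everywhere. Along it the integrand tends to zero almost everywhere on $\{V>0\}$. At interior points of $\{V=0\}$, a union of at most two half-lines, the integrand is eventually zero. Dominated convergence with $L^1$-convergent majorants gives (3.15). $\square$

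## 4. Kernels with merely continuous derivatives.

It remains to prove (3.2) when no Hölder condition is available for the grid argument. Theorem 3.1(i) still controls the slope outside a set of very small volume. We perturb the data slightly, so that the zero avoids this set.

The argument uses Lipschitz truncation [Acerbi and Fusco (1984)], which rests on three classical facts [see Evans and Gariepy (1992) and Stein (1970)]. In them, $q=2d+1$, cubes lie in $\mathbb R^{2d}$, $|\cdot|$ denotes volume, and $C$ depends only on $d$.

- *Morrey's inequality.* On a cube of side $\ell$, the oscillation of a $C^1$ map $u$ is at most $C\ell$ times the $q$th root of the average of $\|\partial u\|^q$.
- *The Hardy–Littlewood inequality.* The cubes in which a measurable set $A$ occupies a fraction at least $t$ cover a volume of at most $C|A|/t$.
- *McShane's theorem.* An $M$-Lipschitz map from a subset of $\mathbb R^{2d}$ to $\mathbb R^d$ has a $CM$-Lipschitz extension to $\mathbb R^{2d}$.

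**STEP 1. *The perturbation.*** Choose smooth functions $\chi_1,\chi_2$ with disjoint compact supports such that the matrices $J_k=E(\chi_kvf^2/V)(U)$ are invertible. For example, let $\psi_1,\psi_2$ be smooth and 1-periodic, with mean one and disjoint supports that avoid the integers. Put $\chi_k(t)=\psi_k(Nt)I\{|t|\le N\}$. By the Riemann–Lebesgue lemma, $J_k\to I_*$ as the integer $N$ grows, so a large fixed $N$ will do.

For $\theta_1,\theta_2\in B_n-\beta$, let $\Xi(b,\theta_1,\theta_2)$ be $\hat\xi_n(b)$ computed with each $T_j$ replaced by

$$
T_j-\chi_1(U_j)\theta_1^\top Z_j-\chi_2(U_j)\theta_2^\top Z_j. \tag{4.1}
$$

Steps 1–3 of Section 3.3 apply to $\Xi$, with $\partial$ now the derivative in $(b,\theta_1,\theta_2)$ and with $U_j$, $e_j$ and the local tuples unchanged. There are three points to check.

- The perturbed $T_{j,b}$ is still $U_j+O(n^{-1/2}\log n)$.
- The substitution in the proof of Lemma 3.2 acquires a Jacobian factor $1+O(n^{-1/2}\log n)$, which the error terms absorb.
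- Differentiating a kernel produces $\phi_j-\phi_i$ in place of $Z_j-Z_i$, where $\phi_j=(Z_j,\chi_1(U_j)Z_j,\chi_2(U_j)Z_j)$. This is a bounded function of the design to which Lemma 3.2 applies.

Thus (3.9) holds with $W_i^\top$ replaced by $(W_i^\top,\chi_1(U_i)W_i^\top,\chi_2(U_i)W_i^\top)$. At each point, w.o.p. $\partial\Xi$ is within $\Delta_n'$ of $(I_*,J_1,J_2)$, where $\Delta_n'=o_P(1)$ does not depend on the point.

A summand of $\Xi$ with first index $i$ involves only those $T_j$ with $U_j-U_i=O(h)$. It therefore depends on at most one of $\theta_1,\theta_2$. Hence

$$
\Xi(b,\theta_1,\theta_2)=I_*(b-\beta)+\sum_{k=1}^2\{J_k\theta_k+u_k(b,\theta_k)\}, \tag{4.2}
$$

where

$$
u_1=\Xi(b,\theta_1,0)-I_*(b-\beta)-J_1\theta_1,\qquad u_2=\Xi(b,0,\theta_2)-\Xi(b,0,0)-J_2\theta_2.
$$

**STEP 2. *Truncation.*** Fix a small $\epsilon>0$; the constants below do not depend on it. On $\mathcal E$, each $u_k$ is $C^1$ on the cube $Q=B_n\times(B_n-\beta)$, with $\|\partial u_k\|\le n^C$. By Step 1, Fubini's theorem and Markov's inequality, for every $p$ the set $A_k=\{\|\partial u_k\|>\epsilon\}$ has volume at most $n^{-p}$ with probability tending to one.

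Let $\mathcal B_k$ be the union of the subcubes of $Q$ on which the average of $\|\partial u_k\|^q$ exceeds $2\epsilon^q$. The set $A_k$ occupies a fraction at least $(\epsilon n^{-C})^q$ of each such cube. By the Hardy–Littlewood inequality, $|\mathcal B_k|\le n^{-4d-1}$ with probability tending to one. We work on this event.

Any two points $x,y\in Q$ lie in a subcube of side $\|x-y\|_\infty$. Morrey's inequality therefore gives

$$
\|u_k(x)-u_k(y)\|\le C\epsilon\|x-y\|\qquad\text{for }x\in Q\setminus\mathcal B_k,\ y\in Q. \tag{4.3}
$$

Extend $u_k$ from $Q\setminus\mathcal B_k$ to a $C\epsilon$-Lipschitz map $\tilde u_k$ on $\mathbb R^{2d}$. Replace $u_k$ by $\tilde u_k$ in the right side of (4.2) and set the result equal to zero. By the contraction principle, this equation determines each of $b,\theta_1,\theta_2$ as a $C$-Lipschitz function of the other two. Write $b(\theta)$ for the solution at $\theta=(\theta_1,\theta_2)$.

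The set $\{\theta:(b(\theta),\theta_1)\in\mathcal B_1\}$ is the image of $\mathcal B_1$ under the Lipschitz map $(b,\theta_1)\mapsto(\theta_1,\theta_2(b,\theta_1))$. Its volume is thus $O(n^{-4d-1})$. The same holds for $k=2$.

**STEP 3. *Randomization.*** Draw $\theta$ uniformly from $[-n^{-2},n^{-2}]^{2d}$, independently of the data. With probability tending to one, $(b(\theta),\theta_k)\notin\mathcal B_k$ for both $k$.

By the volume bound, $Q\setminus\mathcal B_k$ contains a point within $O(n^{-2})$ of $(\beta,0)$. By (4.3), $\sum_k\tilde u_k(\beta,0)=\hat\xi_n(\beta)+O(n^{-2})$. It follows that

$$
\|b(\theta)-\beta\|\le C\{\|\hat\xi_n(\beta)\|+n^{-2}\},
$$

so $b(\theta)\in B_n$ with probability tending to one. On these events $\tilde u_k=u_k$ at $(b(\theta),\theta_k)$, and hence $\Xi(b(\theta),\theta)=0$. Then (4.2) and (4.3) give

$$
\|\Xi(b,\theta)-I_*\{b-b(\theta)\}\|\le C\epsilon\|b-b(\theta)\|\qquad\text{for all }b\in B_n.
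$$

This is (3.2), with $C\epsilon$ in place of $\epsilon$, for the perturbed sample.

Finally, given $Z$, the density of $(\delta,U)$ is bounded and $\alpha$-Hölder in $U$. The map that (4.1) induces on $U$ is the identity outside a fixed compact set, and is within $O(n^{-2})$ of the identity in $C^1$. It changes the law of one observation by $O(n^{-2\alpha})$ in total variation. The law of the sample changes by $O(n^{1-2\alpha})$, which tends to zero because $\alpha>1/2$. Since $\epsilon$ is arbitrary, (3.2) holds for the original sample. $\square$
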